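\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rad}{\operatorname{rad}}

\title{How Much Can Gossip Achieve Between Two Exact Averagings in Decentralized Nonconvex-Nonconcave Minimax Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage-wise decentralized algorithms run $R$ rounds of gossip, average the workers' models exactly, and restart from that average. This design was proposed for minimax problems under the two-sided Polyak-\L{}ojasiewicz (PL) condition, with the claim that a stage whose length is independent of the network size halves the error. We determine the best guarantee that such a stage can have on every connected graph, allowing arbitrary local computation, unbounded messages and shared randomness. If $R$ is smaller than the radius of the graph, the optimal contraction factor is $1-\Theta(\kappa^{-3})$, where $\kappa$ is the condition number. One gradient descent ascent step without gossip already attains this order. If $R$ reaches the radius, the optimal factor is $0$. Contracting faster below the radius forces an error floor, whose optimal size on expanders is $e^{-\Theta(R)}$. Below about half the radius, every stage that fixes saddle points is a gradient step with a data-independent preconditioner. For two broad classes of stage-wise algorithms, this gives the tight communication complexity $\Theta(D\kappa^3\log(1/\epsilon))$, where $D$ is the diameter.
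\end{abstract}

\section{Introduction}
Robust learning and AUC maximization over a network lead to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)}.
\end{equation}
The $K\ge2$ workers are the vertices of a connected graph $G$ with diameter $D$. Worker $k$ holds $f^{(k)}$ and talks only to its neighbors.

Zhang et al.~\cite{zhang} study Eq.~(\ref{eq:problem}) under the two-sided PL condition. Their algorithms, DSVRGDA-P and DSVRGDA-Z, run in stages. A stage starts from a common model, performs $R$ iterations of gradient tracking with variance reduction, and ends with an exact average of the models. Only this average is passed to the next stage. They state that $R=O(\kappa^3/(1-\lambda)^2)$ halves the error, where $1-\lambda$ is the spectral gap. This would give $O((D+\kappa^3/(1-\lambda)^2)\log(1/\epsilon))$ rounds, with only $O(\log(1/\epsilon))$ global averagings.

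One could try to improve this result with other estimators, accelerated gossip or stronger local solvers. We ask about all of these at once: \textit{How much progress can the best possible stage of length $R$ make?}

Existing techniques do not settle this question. Chain constructions bound the total number of rounds, so they do not prevent a long stage from halving the error. Analyses of client drift need a specified update rule. Moreover, when $R$ is just below the radius, each worker may learn the entire loss of every worker but one.

\subsection{Contributions}
\begin{itemize}
\item We prove a sharp threshold on every graph. The optimal contraction factor of a stage is $1-\Theta(\kappa^{-3})$ for all $R$ below the radius, and $0$ from the radius on (Theorem~\ref{thm:main}, Corollary~\ref{cor:threshold}). Hence the halving guarantee of \cite{zhang} fails as stated, and no other local update rule can restore it.
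\item We show that faster contraction forces an error floor, and we match its exponential order on expanders (Corollary~\ref{cor:floor}). One additional exact averaging per stage removes the floor.
\item We characterize the stages that fix saddle points when $R$ is below about half the radius (Theorem~\ref{thm:rigid}). We deduce lower bounds for whole runs, in which $D$ and $\kappa^3$ multiply (Theorem~\ref{thm:run}).
\end{itemize}

\section{Related Works}
\subsection{Minimax Optimization}
Under the two-sided PL condition, gradient descent ascent (GDA) takes $O(\kappa^3\log(1/\epsilon))$ iterations \cite{yang,chen}. A proximal outer loop, which stores a second vector, reduces this to $\widetilde O(\kappa^2)$ \cite{chen}. Oracle lower bounds are known for PL minimization \cite{yue} and for nonconvex-PL problems \cite{pan}. Mourrat \cite{mourrat} constructs periodic GDA flows under the two-sided PL condition. Ha \cite{ha} shows that GDA needs a stepsize ratio of order $\kappa^2$ on nonconvex-PL problems. Our auxiliary Lemma~\ref{lem:orbit} is an example of the same kind as these two.

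\subsection{Decentralized Optimization}
Round lower bounds are known for convex problems \cite{arjevani,scaman} and for PL minimization, where the bound is $\Omega(\kappa\log(1/\epsilon)/\sqrt{1-\lambda})$ \cite{bai}. They are all compatible with the guarantee stated in \cite{zhang}.

The closest work concerns the case $R=0$. FedAvg and FedProx have incorrect fixed points \cite{pathak}. Charles and Kone\v{c}n\'y \cite{charles} exhibit a trade-off between speed and bias for a parametric family of local updates on quadratics. Wang \cite{wang} obtains a sharp trade-off when all clients apply one fixed positive filter. In operator splitting, Ryu \cite{ryu} shows that three operators cannot be split without extra stored vectors, for schemes built from resolvents and linear combinations. Our bounds allow nonlinear, randomized and worker-dependent updates, as well as overlapping knowledge of the losses.

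Our proof views a stage as a number-on-the-forehead protocol \cite{cfl}. It then averages over the inputs, in the spirit of Minsky--Papert symmetrization \cite{mp} and the Efron--Stein decomposition \cite{es}.

\section{Preliminaries}
Write $z=(x,y)$ and $d=d_x+d_y$. An \emph{instance} $F=(F_1,\dots,F_K)$ lists the losses $F_k=(f_i^{(k)})_{i\le n}$ of all workers.

\begin{assumption}\label{as:smooth}
Every $f_i^{(k)}$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:pl}
The function $f$ has a saddle point. For all $(x,y)$, the extrema below are attained and
\begin{align*}
\|\nabla_xf(x,y)\|^2&\ge2\mu\big(f(x,y)-\min\nolimits_{x'}f(x',y)\big),\\
\|\nabla_yf(x,y)\|^2&\ge2\mu\big(\max\nolimits_{y'}f(x,y')-f(x,y)\big).
\end{align*}
\end{assumption}

All instances satisfy Assumption~\ref{as:smooth}. An instance is \emph{admissible} if it also satisfies Assumption~\ref{as:pl}. It is \emph{strong} if $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Strong instances are admissible.

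Let $\kappa=L/\mu\ge1$, $g(x)=\max_yf(x,y)$ and $g^*=\min_x g(x)$. We measure error and heterogeneity by
\begin{align*}
\M(z)&=g(x)-g^*+\tfrac1{10}\big(g(x)-f(x,y)\big),\\
\zeta^2(z)&=\frac1K\sum_k\|\nabla f^{(k)}(z)-\nabla f(z)\|^2 .
\end{align*}
Here $\M$ is the metric of \cite{zhang} at the stepsize ratio prescribed there.

Let $B_k$ be the set of workers within distance $R$ of $k$, and let $N=\max_k|B_k|$. The radius is $\rad(G)=\min_k\max_j\operatorname{dist}(k,j)$. Thus $R<\rad(G)$ exactly when $N<K$.

The upper bounds use a symmetric doubly stochastic gossip matrix whose second largest absolute eigenvalue is $\lambda<1$. The lower bounds use only $G$. Unless stated otherwise, $C$, $\kappa_0$ and the constants in $O(\cdot)$ are absolute.

\section{Stage-Wise Minimax Optimization Algorithms}
\subsection{General Stage Rules}
\begin{definition}
A \emph{stage rule of length $R$} is a map
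\[
\Phi(z;F,\xi)=\frac1K\sum_{k=1}^K A_k\big(z;(F_j)_{j\in B_k},\xi\big)\in\R^d ,
\]
where $\xi$ is a shared random seed. The maps $A_k$ are arbitrary and may depend on $G$, $L$ and $\mu$. We require only joint measurability in $z$, in $\xi$ and in linear terms added to the losses. A \emph{stage-wise algorithm} iterates $z_{s+1}=\Phi_s(z_s;F,\xi_s)$ with independent seeds.
\end{definition}

This covers everything that can be computed in $R$ communication rounds and then averaged. In particular, it covers DSVRGDA-P, DSVRGDA-Z and, with $R=0$, FedAvg and FedProx.

\begin{definition}
For $\rho,\beta\ge0$, a stage rule has \emph{guarantee $(\rho,\beta)$} if, for all admissible $F$ and all $z$,
\begin{equation}\label{eq:guarantee}
\E\,\M(\Phi(z;F,\xi))\le\rho\,\M(z)+\beta\,\zeta^2(z)/L .
\end{equation}
It is \emph{exact} if $\Phi(z^*;F,\xi)=z^*$ almost surely whenever $F$ is strong with saddle point $z^*$.
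\end{definition}

Theorems 1 and 2 of \cite{zhang} assert the guarantee $(1/2,0)$.

\subsection{Two Reference Rules}
Let $\Gamma=\operatorname{diag}\big(\frac1{50\kappa^2L}I_{d_x},-\frac1LI_{d_y}\big)$. The first rule is the GDA step $A_k=z-\Gamma\nabla f^{(k)}(z)$, which has length $0$.

The second is Algorithm~\ref{alg}, which uses the familiar gradient correction of DANE and SCAFFOLD \cite{dane,scaffold}. There, $\mathrm{Mix}_\delta$ denotes Chebyshev-accelerated gossip (see \cite{scaman}). It preserves the mean of its inputs and multiplies their root-mean-square deviation by at most $\delta$, in $O(\log(2/\delta)/\sqrt{1-\lambda})$ rounds.

\begin{algorithm}[h]
\caption{One corrected stage}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z_0^{(k)}=z$, $\tau\in(0,1]$, $T=\lceil400\kappa^3\rceil$, $\delta=1/(100T^2\sqrt{2\kappa})$.
\STATE $(c^{(k)})_k=\mathrm{Mix}_\tau\big((\nabla f^{(k)}(z))_k\big)$
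\FOR{$t=0,\dots,T-1$}
\STATE $(z_{t+1}^{(k)})_k=\mathrm{Mix}_\delta\big((z_t^{(k)}-\Gamma[\nabla f^{(k)}(z_t^{(k)})-\nabla f^{(k)}(z)+c^{(k)}])_k\big)$
\ENDFOR
\STATE Return the exact average of the $z_T^{(k)}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate}
We first treat one stage and then whole runs. All proofs are in the appendix.

\subsection{Convergence Rate of One Stage}
We begin with what is achievable. Part (a) is the known GDA rate \cite{yang,chen}, stated in the present metric.

\begin{proposition}\label{prop:upper}
(a) The GDA step has guarantee $(1-\frac1{100\kappa^3},0)$.

(b) Algorithm~\ref{alg} has guarantee $(1/2,\tau^2)$ and length
\[
O\big((\kappa^3\log(2\kappa)+\log(1/\tau))/\sqrt{1-\lambda}\big).
\]

(c) If its Step 1 is replaced by a second exact averaging, it satisfies Eq.~(\ref{eq:guarantee}) with $(\rho,\beta)=(1/2,0)$.
\end{proposition}

Our main result says that, with a single averaging, any substantial improvement on (a) requires a floor.

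\begin{theorem}\label{thm:main}
Let $G$ be any connected graph, let $R<\rad(G)$, and let $n,d_x,d_y\ge1$. If a stage rule of length $R$ has guarantee $(\rho,\beta)$, then
\[
\rho\ge1-C\kappa^{-3}\qquad\text{or}\qquad\beta>\kappa^{-76}N^{-6}.
\]
This remains true if Eq.~(\ref{eq:guarantee}) is required only at $z=0$, and only for strong instances whose losses differ by linear functions.
\end{theorem}

The exponents $76$ and $6$ are not optimized. Since all workers in the hard instances have identical curvature, an assumption of Hessian similarity does not help.

\begin{corollary}\label{cor:threshold}
Let $\rho^*$ be the infimum of all $\rho$ such that some stage rule of length $R$ on $G$ has guarantee $(\rho,0)$. Then
\[
1-\frac{C}{\kappa^3}\le\rho^*\le1-\frac1{100\kappa^3}\quad\text{if }R<\rad(G),\qquad\rho^*=0\quad\text{if }R\ge\rad(G).
\]
\end{corollary}

\begin{remark}
Fix a large $\kappa$ and take bounded-degree expanders with $K\to\infty$. The length $R=O(\kappa^3/(1-\lambda)^2)$ stays bounded while the radius grows. Hence Theorems 1 and 2 of \cite{zhang} cannot hold with that length. Remark 1 of that paper treats the disagreement of the gradient trackers as zero at the start of a stage. The trackers are reset to the local gradients, so their mean-square disagreement is $\zeta^2$.
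\end{remark}

\begin{corollary}\label{cor:floor}
Consider graphs with degrees at most $\Delta$ and $\lambda\le\lambda_0<1$. Let $\kappa\ge\kappa_0$ and $C'\kappa^3\log\kappa\le R<\rad(G)$. The infimum of all $\beta$ such that some stage rule of length $R$ has guarantee $(1/2,\beta)$ is $e^{-\Theta(R)}$. Here $C'$ and the implied constants depend only on $\Delta$ and $\lambda_0$.
\end{corollary}

For minimization, the same method gives the exact constant.

\begin{corollary}\label{cor:min}
Let $R<\rad(G)$. Suppose that a stage rule satisfies $\E\|\Phi(x)-x^*\|^2\le\rho\|x-x^*\|^2$ for all $L$-smooth, $\mu$-strongly convex losses on $\R^2$, where $x^*$ minimizes their average. Then $\sqrt\rho\ge\frac{\kappa-1}{\kappa+1}$, which is the factor of one optimally tuned gradient step.
\end{corollary}

\subsection{Convergence Rate of Whole Runs}
Exact rules that are short enough can be described completely.

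\begin{theorem}\label{thm:rigid}
Let $2R+2\le\rad(G)$, and let $\Phi$ be an exact stage rule of length $R$. There are $d\times d$ matrices $P(z,\xi)$, independent of the instance, such that for every $z$ and every strong $F$,
\[
\Phi(z;F,\xi)=z-P(z,\xi)\nabla f(z)\quad\text{almost surely}.
\]
If also $N\le K/3$ and $\kappa\ge3$, this identity holds for every instance.
\end{theorem}

\begin{remark}
The condition on the radius is sharp. A cycle on $4R+2$ vertices has radius $2R+1$ and splits into two balls $B$ and $B'$. For any measurable map $\chi$, the rule
\[
z+\chi\Big(\sum_{k\in B}\nabla f^{(k)}(z)\Big)-\chi\Big(-\sum_{k\in B'}\nabla f^{(k)}(z)\Big)
\]
is exact and has length $R$.
\end{remark}

\begin{theorem}\label{thm:run}
Let $2R+2\le\rad(G)$, $N\le K/3$ and $\kappa\ge\kappa_0$. Consider a stage-wise algorithm with stages of length $R$.

(a) Suppose that every $\Phi_s$ has guarantee $(1,0)$. If all losses equal $\frac\mu2\|x\|^2$, then for all $S$ and $z_0$,
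\[
\E\,\M(z_S)\ge(1-C\kappa^{-3})^S\M(z_0).
\]

(b) Let $d_x,d_y\ge11$. Suppose that all stages use the same deterministic rule, that this rule is continuous in $z$, and that the iterates converge to the saddle point on every strong instance. Then for every $S$ there are an admissible instance and a point $z_0$ with
\[
\M(z_S)\ge\tfrac12(1-C\kappa^{-3})^S\M(z_0)>0.
\]
\end{theorem}

\begin{remark}
Charge $D$ rounds for each exact averaging, as in \cite{zhang}. In both classes, reducing $\M$ to a fraction $\epsilon\le1/4$ of its initial value then takes $\Omega(D\kappa^3\log(1/\epsilon))$ rounds. The GDA rule belongs to both classes and matches this bound. Part (b) does not ask $\M$ to decrease at each stage, so the exponent $3$ is not an artifact of that requirement.
\end{remark}

\section{Conclusion}
When only the averaged model survives a stage, gossip does not improve the order of the optimal contraction until one worker sees the whole network. Averaging one more vector removes this obstruction. Our lower bounds do not apply to algorithms that carry trackers or other state across stages. For $R$ between half the radius and the radius, we determine the optimal guarantee of one stage, but the optimal rate over many stages remains open.

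\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We give every worker the same function plus a random linear term. No worker sees all of these terms, and this forces the mean output to be smooth in the global gradient. The mean output is therefore nearly linear for small gradients. We choose a function that resembles four different quadratics at four small scales, and show that no linear map does well on all four.

Dividing the losses by $\mu$ preserves Eq.~(\ref{eq:guarantee}), so we take $\mu=1$ and $L=\kappa$. By enlarging $C$, we may assume that $\kappa$ is large. Put $\ell=\kappa/18\ge2$.

\begin{lemma}\label{lem:growth}
A strong instance with saddle point $z^*$ satisfies
\[
\|z-z^*\|\le\|\nabla f(z)\|,\qquad \tfrac1{22}\|z-z^*\|^2\le\M(z)\le\|\nabla f(z)\|^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from strong monotonicity of $(\nabla_xf,-\nabla_yf)$. Let $\hat y$ maximize $f(x,\cdot)$. Adding and subtracting $f(x,y^*)$ gives
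\[
g(x)-g^*\ge\tfrac12\|\hat y-y^*\|^2+\tfrac12\|x-x^*\|^2 .
\]
Also $g(x)-f(z)\ge\frac12\|y-\hat y\|^2$. The lower bound on $\M$ follows from $a^2/2+b^2/20\ge(a+b)^2/22$. For the upper bound, write $\M=\frac{11}{10}(g-f)+(f-g^*)$, and use $g^*\ge\min_{x'}f(x',y)$ and both PL inequalities.
\end{proof}

\subsection{The Mean Output Is Smooth}
\begin{lemma}\label{lem:smooth}
Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\R^2$, independent of $\xi$, and let $u=m^{-1/2}\sum_ia_i$. Let $\Psi(a,\xi)=\sum_{i=1}^m\Psi_i(a,\xi)\in\R^2$, where $\Psi_i$ does not depend on $a_i$. Assume $\|\Psi\|_2:=(\E\|\Psi\|^2)^{1/2}<\infty$. Then $\E[\Psi\mid u]=\psi(u)$ for a $C^2$ map $\psi$ whose second derivatives are $O(m^{5/2}\|\Psi\|_2)$ on the unit disc.
\end{lemma}
\begin{proof}
Fix $\omega\in\R^2$. Put $e_i=\exp(-\mathrm i\langle\omega,a_i\rangle/\sqrt m)$ and $q=\E e_i=e^{-\|\omega\|^2/(2m)}$. Take an independent copy $a'$ of $a$. For $S\subseteq\{1,\dots,m\}$, let $a^S$ agree with $a'$ on $S$ and with $a$ elsewhere. Then
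\[
\sum_S(-1)^{|S|}\Psi(a^S,\xi)=0,
\]
because the terms $S$ and $S\triangle\{i\}$ cancel in $\Psi_i$. Moreover,
\[
\E\Big[\Psi(a^S,\xi)\prod_ie_i\Big]=q^{|S|}\,\E\Big[\Psi(a,\xi)\prod_{i\notin S}e_i\Big].
\]
Together these give $\E[\Psi\prod_i(e_i-q)]=0$. Since $\E[\bar e_i(e_i-q)]=\E|e_i-q|^2=1-q^2$, we have
\[
\E\Big|\prod_ie_i-\prod_i(e_i-q)\Big|^2=1-(1-q^2)^m\le mq^2 .
\]
The Cauchy--Schwarz inequality now yields
\[
\big\|\E[\Psi e^{-\mathrm i\langle\omega,u\rangle}]\big\|\le\sqrt m\,\|\Psi\|_2\,e^{-\|\omega\|^2/(2m)} .
\]
The expectation on the left is the Fourier transform of $\psi\varphi$, where $\varphi$ is the standard Gaussian density. By Fourier inversion, $\psi\varphi$ has a $C^2$ version whose derivatives of order $j\le2$ are $O(\sqrt m\,\|\Psi\|_2\,m^{1+j/2})$. Finally, $1/\varphi$ and its first two derivatives are $O(1)$ on the unit disc.
\end{proof}

\subsection{Four Quadratic Tests}
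On $\R\times\R$, let $Q_j(z)=\frac12x^2+b_jxy-\frac{c_j}2y^2+\langle v_j,z\rangle$, and denote its metric by $\M^j$. The table gives the parameters and defines affine functions $h_j$.
\begin{center}
\begin{tabular}{ccccl}
\toprule
$j$&$b_j$&$c_j$&$v_j$&$h_j(x,y)$\\
\midrule
0&$0$&$1$&$(1,0)$&$\M^0(0)+x$\\
1&$\ell$&$1$&$(1,-2/\ell)$&$\M^1(0)-\frac65x+\frac1{5\ell}y$\\
2&$-\ell$&$1$&$(1,2/\ell)$&$\M^2(0)-\frac65x-\frac1{5\ell}y$\\
3&$0$&$1+\ell$&$(0,1)$&$\M^3(0)+\frac1{10}\big(y-\frac2{1+\ell}\big)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:tests}
We have $\M^0(0)=\frac12$ and $h_j(z)\le\min\{\M^j(z),1+2\|z\|\}$. Let $\varepsilon\ge0$. If a $2\times2$ matrix $J$ satisfies $h_j(Jv_j)\le\M^j(0)+\varepsilon$ for $j=1,2,3$, then
\[
-J_{11}\le\frac2{3\ell^3}+2\varepsilon .
\]
\end{lemma}
\begin{proof}
Drop the index and write $v=(p,q)$. Then
\[
g(x)=\frac{x^2}2+px+\frac{(bx+q)^2}{2c},\qquad\M=g-g^*+\frac c{20}\Big(y-\frac{bx+q}c\Big)^2 .
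\]
So $\M$ is convex, with $\nabla\M(0)=(p+\frac{11bq}{10c},-\frac q{10})$. The functions $h_0,h_1,h_2$ are tangent planes at $0$, and $h_3$ is the tangent plane at $(0,2/c_3)$. The same formulas give $\M^0(0)=\frac12$, $\M^j(0)\le1$ and $\|\nabla h_j\|\le2$.

The hypothesis for $j=3$ gives $J_{22}\le2/\ell+10\varepsilon$. Adding the hypotheses for $j=1,2$ gives $-\frac{12}5J_{11}-\frac4{5\ell^2}J_{22}\le2\varepsilon$. Combine these two inequalities and use $\ell\ge2$.
\end{proof}

\subsection{One Function That Contains All Four Tests}
\begin{lemma}\label{lem:function}
Let $s_j=\kappa^{-10j}$. There is a $\kappa$-smooth, $1$-strongly-convex-strongly-concave function $f_0$ on $\R\times\R$, with $\nabla f_0(0)=0$, that has the following property. Let $\M_v$ be the metric of $f_0+\langle v,\cdot\rangle$. If $j\in\{0,1,2,3\}$ and $\|v/s_j-v_j\|\le\kappa^{-8}$, then
\[
s_j^{-2}\M_v(0)\le\M^j(0)+O(\kappa^{-5}),\qquad s_j^{-2}\M_v(s_jz)\ge h_j(z)-O(\kappa^{-5})\quad\text{for all }z.
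\]
\end{lemma}
\begin{proof}
Let $\phi$ be the odd function with $\phi'(t)=\min\{1,(2-|t|)_+\}$, so that $|\phi|\le\frac32$. Define $H$ by $H(0)=H'(0)=0$ and $H''=\frac32|\phi''|$. Put
\[
E_\pm(x,y)=\pm\phi(x)\phi(y)+H(x)-H(y).
\]
Almost everywhere, $\partial_{xx}E_\pm\in[0,3]$, $\partial_{yy}E_\pm\in[-3,0]$ and $|\partial_{xy}E_\pm|\le1$. Both first partial derivatives are bounded by $3$ in absolute value. Set
\[
E_1=E_+,\qquad E_2=2E_-,\qquad E_3=E_+-\int_0^y\phi(t)\,dt .
\]
These three functions are convex-concave, with smoothness constants at most $4$, $8$ and $5$. They satisfy $|E_i(z)|\le10\|z\|$. On the unit disc they equal $xy$, $-2xy$ and $xy-y^2/2$. With $t_i=\kappa^2s_i$, define
\[
f_0(z)=\tfrac12(x^2-y^2)+\ell\sum_{i=1}^3t_i^2E_i(z/t_i).
\]
Its smoothness constant is at most $1+17\ell\le\kappa$.

Let $\hat f(z)=s_j^{-2}\big(f_0(s_jz)+\langle v,s_jz\rangle\big)$. Its metric is $\hat\M(z)=s_j^{-2}\M_v(s_jz)$. The rescaling replaces $t_i$ by $t_i/s_j$, which is at least $\kappa^2$ for $i\le j$ and at most $\kappa^{-8}$ for $i>j$. On the disc $\|z\|\le\kappa^2$, the terms with $i\le j$ are therefore exactly quadratic. Each term with $i>j$ has size at most $10\ell\kappa^{-6}$ there. Hence $|\hat f-Q_j|=O(\kappa^{-5})$ on this disc.

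Both $\hat f$ and $Q_j$ have gradient of norm at most $2$ at the origin, so their saddle points have norm at most $2$. For $|x|\le50$, their maximizers in $y$ satisfy $|y|\le2+50\kappa$. All these points lie in the disc. Thus the two value functions differ by $O(\kappa^{-5})$ on $|x|\le50$, and so do their minima. It follows that $|\hat\M-\M^j|=O(\kappa^{-5})$ for $\|z\|\le50$. For $\|z\|\ge50$, Lemmas~\ref{lem:growth} and~\ref{lem:tests} give
\[
\hat\M(z)\ge(\|z\|-2)^2/22\ge1+2\|z\|\ge h_j(z).\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
Assume $\rho\le1$ and $\beta\le\kappa^{-76}N^{-6}$. We may take $d_x=d_y=1$. In higher dimension, add $\frac12(\|x'\|^2-\|y'\|^2)$ in the extra coordinates and discard those coordinates of the output. Discarding them cannot increase $\M$.

Let $m=N+1\le K$. Split the workers into $m$ groups that contain fractions $w_i\ge1/(2m)$ of them. Put $\sigma=m^{5/2}\kappa^4$. With $a_i$ as in Lemma~\ref{lem:smooth}, let every loss in group $i$ be
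\[
f_0(z)+\frac{\sigma}{w_i\sqrt m}\langle a_i,z\rangle .
\]
The instance is strong, with $f=f_0+\langle v,\cdot\rangle$ and $v=\sigma u$. Every ball $B_k$ misses a whole group, since $|B_k|<m$. Therefore $\Psi=\Phi(0;F,\xi)$ has the form required in Lemma~\ref{lem:smooth}.

We have $\zeta^2\le2\sigma^2\sum_i\|a_i\|^2$ and $\E[\sum_i\|a_i\|^2\mid u]=2(m-1)+\|u\|^2$. Also $\beta m\sigma^2=O(\kappa^{-68})$. So Eq.~(\ref{eq:guarantee}) gives, for almost every $v$ with $\|v\|\le\sigma$,
\begin{equation}\label{eq:cond}
\E[\M_v(\Psi)\mid v]\le\rho\M_v(0)+O(\kappa^{-68}).
\end{equation}
Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:size}
\|\Psi\|\le\|v\|+\sqrt{22\M_v(\Psi)},\qquad\M_v(0)\le\|v\|^2 .
\end{equation}
Taking the full expectation in Eq.~(\ref{eq:guarantee}) shows that $\E\M_v(\Psi)\le2\sigma^2+4\beta m\sigma^2$. Hence $\|\Psi\|_2=O(\sigma)$.

By Lemma~\ref{lem:smooth}, the map $\theta(v)=\E[\Psi\mid v]=\psi(v/\sigma)$ is $C^2$. On $\|v\|\le\sigma$, its second derivatives are $O(m^{5/2}/\sigma)=O(\kappa^{-4})$. Letting $v\to0$ through points where Eq.~(\ref{eq:cond}) holds, and using Eq.~(\ref{eq:size}), we get $\|\theta(0)\|=O(\kappa^{-34})$. Let $J$ be the Jacobian of $\theta$ at $0$. Since $\kappa^{-30}\le s_j\le1$, Taylor's formula gives
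\[
\theta(s_jv_j)/s_j=Jv_j+O(\kappa^{-4}),\qquad j=0,1,2,3.
\]
Because $h_j$ is affine, Lemma~\ref{lem:function} and Eq.~(\ref{eq:cond}) imply
\[
h_j(\theta(v)/s_j)\le\rho\M^j(0)+O(\kappa^{-5})
\]
for almost every $v$ near $s_jv_j$. By continuity this also holds at $v=s_jv_j$. Hence
\[
h_j(Jv_j)\le\rho\M^j(0)+O(\kappa^{-4}),\qquad j=0,1,2,3.
\]
For $j=1,2,3$, Lemma~\ref{lem:tests} yields $-J_{11}\le O(\kappa^{-3})$. For $j=0$, we obtain $\frac12+J_{11}\le\frac\rho2+O(\kappa^{-4})$. Thus $\rho\ge1-O(\kappa^{-3})$. \qed

\section{Proofs of the Corollaries}
\paragraph{Corollary~\ref{cor:threshold}.}
For $R<\rad(G)$, combine Theorem~\ref{thm:main} with Proposition~\ref{prop:upper}(a). Otherwise some worker sees the whole instance. It outputs $K$ times a saddle point, and all other workers output $0$. \qed

\paragraph{Corollary~\ref{cor:floor}.}
We have $N\le(\Delta+1)^R$ and $\kappa\le e^{R}$, so Theorem~\ref{thm:main} gives $\beta\ge e^{-O(R)}$. For large $C'$, Proposition~\ref{prop:upper}(b) permits $\tau=e^{-\Omega(R)}$ within length $R$. \qed

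\paragraph{Corollary~\ref{cor:min}.}
Use the groups of Appendix~\ref{app:main} with $\sigma=1$ and
\[
f_0(x)=\tfrac L2\max\{x_1,0\}^2+\tfrac\mu2\min\{x_1,0\}^2+\tfrac\mu2x_2^2 .
\]
Let $x^*(v)$ minimize $f_0+\langle v,\cdot\rangle$. The hypothesis makes $\Psi$ square integrable. By Lemma~\ref{lem:smooth}, Jensen's inequality and continuity, $\|\psi(v)-x^*(v)\|\le\sqrt\rho\,\|x^*(v)\|$ for all $v$. In particular $\psi(0)=0$. Put $\eta=-\partial_1\psi_1(0)$ and let $v=(t,0)$ tend to $0$ from each side. This gives $|1-\eta\mu|\le\sqrt\rho$ and $|1-\eta L|\le\sqrt\rho$, which imply the claim. \qed

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Fix the starting point and translate it to $0$. Let $q_w(z)=\frac L2(\|x\|^2-\|y\|^2)+\langle w,z\rangle$. Each equality between outputs below holds almost surely.

\emph{Step 1: local changes are invisible.}
Let $F$ and $F'$ be strong instances that have the same $\nabla f(0)$ and agree outside two adjacent workers $i,i'$. Choose $j$ with $\operatorname{dist}(i,j)\ge2R+2$. No ball contains $j$ together with $i$ or $i'$. So $\Phi(F)-\Phi(F')$ is unchanged if we add the same linear function to the losses of $j$ in both instances. Choose this function so that the global gradient at $0$ vanishes. Exactness then makes both outputs $0$. Hence $\Phi(F)=\Phi(F')$.

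\emph{Step 2: the output is additive in the gradient.}
Given a strong $F$, replace the losses of each worker $k$ in turn by $q_{\nabla f^{(k)}(0)}$. The instance stays strong, because $q_w-f^{(k)}$ is convex-concave by $L$-smoothness. Next, move all linear terms to worker $1$ along a spanning tree. By Step 1, the output never changes. Thus $\Phi(F)=p(\nabla f(0),\xi)$, where $p(w,\xi)$ is the output on $(q_{Kw},q_0,\dots,q_0)$. Exactness gives $p(0)=0$.

Now give worker $1$ either $q_{Kw}$ or $q_0$. Give a worker at distance more than $2R$ from it either $q_{Kw'}$ or $q_0$, and give $q_0$ to all others. No $A_k$ sees both choices, so the alternating sum of the four outputs vanishes. This says that $p(w+w')=p(w)+p(w')$.

\emph{Step 3: additivity gives linearity.}
Let the columns of $-P$ be the values of $p$ at the standard basis vectors, and put $r(w)=p(w)+Pw$. Then $r$ is additive and vanishes at rational points. By Fubini's theorem, for almost every $\xi$, the measurable map $r(\cdot,\xi)$ is almost everywhere invariant under each rational translation. It is therefore almost everywhere equal to a constant $c(\xi)$. So for almost every $w'$, we have $r(w')=c$ almost surely. Given any $w$, choose $w'$ such that both $w'$ and $w+w'$ have this property. Then $r(w)=r(w+w')-r(w')=0$.

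\emph{Step 4: all instances.}
Assume $N\le K/3$ and $\kappa\ge3$, and let $F$ be arbitrary. Let $F^S$ agree with $F$ on a set $S$ of workers and equal $q_0$ elsewhere. Denote its average by $f^S$. The map
\[
S\mapsto\Phi(F^S)+P\nabla f^S(0)
\]
is a sum of terms that each depend on at most $N$ of the indicators of $S$. It is thus a multilinear polynomial of degree at most $N$ in these indicators. If $|S|\le N$, then $f^S$ is strongly convex-concave with modulus at least $\frac23L-\frac13L\ge\mu$, so the polynomial vanishes at $S$. By induction on the degree of the monomials, all its coefficients vanish. Taking $S=\{1,\dots,K\}$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:run}}
Write $P_{xx},P_{xy},P_{yx},P_{yy}$ for the blocks of $P$.

\subsection{Part (a)}
Normalize $\mu=1$ and let $\ell=\kappa/18$. By Lemma~\ref{lem:growth}, each rule is exact, so Theorem~\ref{thm:rigid} applies. Fix a stage and a starting point $z$. The same lemma and the guarantee show that $P=P(z,\xi)$ is square integrable.

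Take unit vectors $e\in\R^{d_x}$ and $e'\in\R^{d_y}$. Place $Q_j$ on the plane through $z$ spanned by $(e,0)$ and $(0,e')$, with its origin at $z$. Extend it to the other coordinates as in Appendix~\ref{app:main}. Let $J$ be the compression of $-\E P$ to this plane. Since $h_j$ is affine and $h_j\le\M^j$, the guarantee gives $h_j(Jv_j)\le\M^j(0)$. Lemma~\ref{lem:tests} then yields $e^\top\E[P_{xx}]e\le2/(3\ell^3)$.

On the stated instance, $\M=\frac12\|x\|^2$ and the next primal point is $x-P_{xx}x$. Therefore
\[
\E\|x-P_{xx}x\|^2\ge\|x\|^2-2x^\top\E[P_{xx}]x\ge\Big(1-\frac4{3\ell^3}\Big)\|x\|^2 .
\]
Iterating over the stages proves the claim. \qed

\subsection{Part (b)}
\begin{lemma}\label{lem:orbit}
For all real $\eta_x,\eta_y$, there are an admissible $\hat f$ on $\R^2\times\R^2$ and a point $\hat z_0$ with the following property. The simultaneous iteration $x\leftarrow x-\eta_x\nabla_x\hat f$, $y\leftarrow y+\eta_y\nabla_y\hat f$ satisfies $\M(\hat z_s)\ge(1-C\kappa^{-3})^s\M(\hat z_0)>0$ for all $s$.
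\end{lemma}
\begin{proof}
Normalize $L=1$, and let $c>0$ be a small absolute constant. If $\eta_x\le\mu^2/c^4$, take $\hat f=\frac\mu2(\|x\|^2-\|y\|^2)$ and start with $y=0\ne x$. Each step multiplies $\M$ by $(1-\eta_x\mu)^2\ge1-2\mu^3/c^4$. If $\eta_x\ge2$, take $\hat f=\frac12(\|x\|^2-\|y\|^2)$ instead, and the factor is at least $1$. The same arguments apply to $\eta_y$, starting with $x=0\ne y$.

In the remaining case, $X=\sqrt{\eta_x}$ and $Y=\sqrt{\eta_y}$ lie in $(\mu/c^2,\sqrt2)$. Put $w=\min\{X,Y\}$, so that $\mu<c^2w$. Define $\omega\in(0,\pi/2)$ by $\sin\omega=cXY$, and set
\[
\alpha=\frac{1-\cos\omega}X-6\mu X,\qquad\alpha'=\frac{1-\cos\omega}Y-6\mu Y .
\]
Both are $O(c^2w)$, because $1-\cos\omega\le c^2X^2Y^2$. Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. With $r=\|x\|-X$ and $r'=\|y\|-Y$, let $\hat f=Q+E$, where
\[
Q=3\mu(\|x\|^2-\|y\|^2)+c\langle x,y\rangle,\qquad E=\chi(r/w)\chi(r'/w)(\alpha r-\alpha'r').
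\]
On the support of $E$, both $\|x\|$ and $\|y\|$ lie in $[w/2,3]$. Hence $\|\nabla E\|=O(c^2w)$ and $\|\nabla^2E\|=O(c^2)$, so $\hat f$ is $1$-smooth for small $c$. On the same support, $\|\nabla_xQ\|\ge cw/2-O(c^2w)$. Thus $\|\nabla_xE\|\le\frac12\|\nabla_xQ\|$ everywhere.

Fix $y$ and write $\nabla_xQ=6\mu(x-\hat x)$. The last inequality gives
\[
\langle\nabla_x\hat f,x-\hat x\rangle\ge0,\qquad3\mu\|x-\hat x\|\le\|\nabla_x\hat f\|\le9\mu\|x-\hat x\|.
\]
Integration along rays shows that $\hat x$ minimizes $\hat f(\cdot,y)$. It also shows that the gap at $x$ is at most $\frac92\mu\|x-\hat x\|^2\le\|\nabla_x\hat f\|^2/(2\mu)$. The argument for $y$ is symmetric, and the origin is a saddle point. So $\hat f$ is admissible.

When $\|x\|=X$ and $\|y\|=Y$, one step gives
\[
\frac{x^+}X=\cos\omega\,\frac xX-\sin\omega\,\frac yY,\qquad\frac{y^+}Y=\sin\omega\,\frac xX+\cos\omega\,\frac yY .
\]
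If $x/X$ and $y/Y$ are orthonormal at the start, they remain so. The function $\hat f$ is invariant when one orthogonal map is applied to both variables. Hence $\M$ is constant along the orbit. It is positive because $\nabla_y\hat f\ne0$ there.
\end{proof}

We now prove part (b). A limit of iterates of a continuous map is a fixed point, so the rule is exact. By Theorem~\ref{thm:rigid}, it equals $z-P(z)\nabla f(z)$. The matrix $P(z)$ is continuous near $0$. Indeed, take the $d$ instances in which all losses equal $q_w$ from Appendix~\ref{app:rigid}, with $w$ a standard basis vector. Near $0$, their gradients form a continuously varying basis, and their outputs are continuous.

Any real matrix $M$ of size at least $7$ has a scalar compression to some plane. To see this, choose unit vectors $u_1,u_2,u_3$ in turn, each orthogonal to $u_i$, $Mu_i$ and $M^\top u_i$ for all earlier $i$. The compression to their span is diagonal. Reorder so that the middle diagonal value belongs to $u_2$. Some unit vector in the span of $u_1$ and $u_3$ has that same value, and together with $u_2$ it spans the required plane.

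Apply this to $P_{xx}(0)$ to obtain a matrix $U$ with two orthonormal columns. The orthogonal complement of the columns of $P_{yx}(0)U$ and $P_{xy}(0)^\top U$ has dimension at least $7$. Apply the same fact to the compression of $P_{yy}(0)$ to this complement to obtain $V$. With $Z=\operatorname{diag}(U,V)$, we get
\[
Z^\top P(0)Z=\operatorname{diag}(\eta_xI_2,-\eta_yI_2)
\]
for some real $\eta_x,\eta_y$.

Take $\hat f$ and $\hat z_0$ from Lemma~\ref{lem:orbit}. For $t>0$, let every loss be $t^2\hat f(Z^\top z/t)$, which is admissible, and start at $z_0=tZ\hat z_0$. Then
\[
z_{s+1}/t=z_s/t-P(z_s)Z\,\nabla\hat f(Z^\top z_s/t).
\]
By induction on $s\le S$, as $t\to0$ the vector $z_s/t$ converges, $P(z_s)\to P(0)$ and $Z^\top z_s/t\to\hat z_s$. So $\M(z_S)/\M(z_0)$ tends to the corresponding ratio in Lemma~\ref{lem:orbit}. A sufficiently small $t$ proves the claim. \qed

\section{Proof of Proposition~\ref{prop:upper}}
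We use two known facts. First, $g$ is $2\kappa L$-smooth, and $\nabla g(x)=\nabla_xf(x,\hat y)$ for every maximizer $\hat y$ of $f(x,\cdot)$ \cite[Lemma A.5]{nouiehed}. Second, the distance from $y$ to the set of maximizers is at most $\|\nabla_yf(x,y)\|/\mu$ \cite{karimi}.

Put $p=\|\nabla_xf(z)\|$ and $q=\|\nabla_yf(z)\|$. These facts give $\|\nabla g-\nabla_xf\|\le\kappa q$. The PL inequality at $(x,\hat y)$ gives $\|\nabla g\|^2\ge2\mu(g-g^*)$. Hence
\[
2\mu\M\le(p+\kappa q)^2+q^2/10\le4\big(p^2/2+\kappa^2q^2\big).
\]

\paragraph{Part (a).}
Let $\eta=1/(50\kappa^2L)$ and $z^+=z-\Gamma\nabla f(z)$. Since $\M=1.1g-0.1f-g^*$, smoothness of $g$ and $f$ yields
\begin{align*}
\M(z^+)-\M(z)&\le-\eta p^2+1.1\eta\kappa pq+1.15\kappa L\eta^2p^2-q^2/(20L)\\
&\le-\eta\big(p^2/2+\kappa^2q^2\big)\le-\M(z)/(100\kappa^3).
\end{align*}
The second step uses $1.1\kappa pq\le p^2/4+1.21\kappa^2q^2$ and $1/(20L)=2.5\eta\kappa^2$.

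\paragraph{Parts (b) and (c).}
Since $\M(z^+)\ge0$, the last display also gives $\|\Gamma\nabla f(z)\|^2\le50\M(z)/L$. The function $\M$ is nonnegative and $3\kappa L$-smooth, so $\sqrt{\M/L}$ is $\sqrt{2\kappa}$-Lipschitz.

Let $\bar z_t$ be the mean of the $z_t^{(k)}$, and let $\gamma_t$ be their root-mean-square deviation. Put $r_t=\|\bar z_t-z\|$, $\nu_t=\sqrt{\M(\bar z_t)/L}$ and $\zeta=\zeta(z)$. The vectors $c^{(k)}$ have mean $\nabla f(z)$ and deviation at most $\tau\zeta$. In case (c), this holds with $\tau=0$. Since $\|\Gamma\|=1/L$, the point $\bar z_{t+1}$ lies within $\gamma_t$ of the GDA step from $\bar z_t$. Therefore
\begin{align*}
\nu_{t+1}&\le\Big(1-\frac1{200\kappa^3}\Big)\nu_t+\sqrt{2\kappa}\,\gamma_t,\\
r_{t+1}&\le r_t+8\nu_t+\gamma_t,\\
\gamma_{t+1}&\le\delta\,(2\gamma_t+r_t+\tau\zeta/L).
\end{align*}
Let $A=\nu_0+\tau\zeta/L$. We claim that $\gamma_t\le A/(10T\sqrt{2\kappa})$ for all $t\le T$. This is true at $t=0$. If it holds up to some $t<T$, then $\nu_i\le1.1A$ for all $i\le t$, and so $r_t\le9TA$. It follows that $\gamma_{t+1}\le10\delta TA$, which is the claimed bound. Consequently
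\[
\nu_T\le e^{-2}\nu_0+A/10\le\nu_0/4+\tau\zeta/(10L).
\]
Squaring gives $\M(\bar z_T)\le\frac12\M(z)+\tau^2\zeta^2/L$. The stated length follows by counting the rounds of the $T+1$ calls to $\mathrm{Mix}$. \qed

\end{document}
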